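# A short proof of M-stationarity for a smoothing SAA method with second-order cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C33, 90C15, 90C46.

*Key words and phrases.* Second-order cone, complementarity constraints, sample average approximation, M-stationarity.

**Abstract.** Chu, Wang, Zhang and Zhang studied a smoothing sample average approximation (SAA) method for stochastic programs with second-order cone complementarity constraints. Their main theorem concerns limits of KKT points that satisfy the second-order necessary condition. It states that such a limit is almost surely M-stationary, given smoothness and integrability of the data, a linear independence constraint qualification, convergence of the multipliers and strict complementarity. This paper gives a short direct proof that needs neither of the last two hypotheses. The smoothed constraint is replaced by a bilinear one, and the multipliers are then shown to be close to regular normals of the complementarity set. No second derivative of the smoothing function is computed, and no formula for the coderivative of the projection is used.

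## 1. Introduction

Consider the stochastic mathematical program with second-order cone complementarity constraints

$$
\min\ \bar f(z):=\mathbb E[f(z,\xi)]\quad\text{s.t.}\quad \mathcal K_j\ni\Psi_j(z)\perp y_j\in\mathcal K_j,\quad j=1,\dots,J. \tag{1}
$$

Here $z=(x,y)\in\mathbb R^m\times\mathbb R^m$, $\xi$ is a random vector, and $\Psi(z):=\mathbb E[F(z,\xi)]\in\mathbb R^m$. The expectations are assumed finite. Vectors of $\mathbb R^m$ are divided into blocks of sizes $m_1,\dots,m_J$, and $\mathcal K_j$ is the second-order cone of dimension $m_j\ge1$.

Let $f_N$ and $F_N$ be the averages of $f$ and $F$ over i.i.d. samples $\xi^1,\dots,\xi^N$, and let $0<\varepsilon_N\to0$. The smoothing SAA method of Chu, Wang, Zhang and Zhang [3] solves

$$
\min\ f_N(z)\quad\text{s.t.}\quad \varphi_{\varepsilon_N}(F_{N,j}(z),y_j)=0,\quad j=1,\dots,J, \tag{2}
$$

where

$$
\varphi_\varepsilon(\alpha,\beta):=\alpha+\beta-\sqrt{(\beta-\alpha)^2+4\varepsilon^2e}
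$$

is the Chen–Harker–Kanzow–Smale function, written in the Jordan algebra of the cone.

For scalar complementarity constraints, Fukushima and Pang [5] used second-order necessary conditions to improve the stationarity of limits of smoothed problems. Scholtes [9] obtained M-stationarity in this way for his relaxation. For second-order cones, Zhang, Zhang and Wu [12] analysed the deterministic version of (2), and [3] builds on their work. Yan and Fukushima [10] proved C-stationarity for a class of smoothings over symmetric cones. Ye and Zhou [11] compared the stationarity concepts, Zhu, Zhang, Zhou and Yang [13] studied a Jordan product reformulation, and [6] reviews more recent algorithms.

The main result of [3] is its Theorem 3.6, on M-stationarity. Its proof relies on the Hessian of the Jordan square root, a six-case table of limiting Jacobians, a prior C-stationarity theorem, and explicit formulas for the generalized Jacobian and the coderivative of the projection (see [7, 12]). Bounded test directions are obtained from a subinvertibility theorem, and two asymptotic computations then give a contradiction.

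The proof below uses none of these tools. Under the smoothness and integrability assumptions of [3], the following statements are shown to hold almost surely.

- A limit of KKT points of (2) that satisfy the second-order necessary condition is M-stationary for (1), provided SOCMPCC-LICQ holds at the limit (Theorem 3.7). This is [3, Theorem 3.6] without strict complementarity and without assuming that the multipliers converge. To my knowledge, the removal of strict complementarity is new for second-order cones.
- A limit of KKT points is C-stationary if the multipliers are bounded or SOCMPCC-LICQ holds at the limit (Theorem 3.5).
- A limit of global solutions of (2) solves (1) if $\mathcal J_x\Psi$ is nonsingular on the feasible set of (1) (Theorem 3.2).

The last two statements are the companion results of [3]. They have short proofs and are not used for the first.

Several ingredients are known. The relation between $\varphi_\varepsilon=0$ and $\alpha\circ\beta=\varepsilon^2e$ is standard [4]. The normals in Lemma 2.3 are the multipliers of the Jordan product reformulation; compare [13]. The bilinear term in (10) and a variant of the matrix in Lemma 3.4 occur in [3], where they are derived by differentiating the square root. Testing the second-order condition along a hyperbola is the scalar idea of [5, 9]. The main new step is Lemma 3.6, which discards the spectral values of order $\varepsilon$ and exhibits the required normal vectors directly.

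Section 2 collects the definitions, Section 3 contains the convergence results, and Section 4 gives an example. Throughout, $\mathcal J$ denotes the Jacobian, $\nabla$ its transpose, and $[t]_+:=\max\{t,0\}$. The constant matrix $E_j$ is defined by $E_jz=y_j$. Subscripts $j,l$ label blocks, and $i\in\{1,2\}$ labels spectral values.

## 2. Preliminaries

A vector $p$ is a *regular normal* to a closed set $D$ at $a\in D$ if $\langle p,a'-a\rangle\le o(\|a'-a\|)$ for $a'\in D$. The *limiting normal cone* $\mathcal N_D(a)$ consists of the limits of regular normals at points of $D$ tending to $a$. For a Lipschitz map $S$, the coderivative is

$$
D^*S(a)(w):=\{p\mid (p,-w)\in\mathcal N_{\operatorname{gph}S}(a,S(a))\},
$$

and $\partial S(a)$ is the convex hull of the limits of Jacobians at points tending to $a$. See [8].

The following elementary facts on $\mathcal K=\{(t;w)\in\mathbb R\times\mathbb R^{n-1}\mid t\ge\|w\|\}$ can be found in [1, 4]. The Jordan product

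$$
(t;w)\circ(t';w'):=(tt'+w^Tw';\ tw'+t'w)
$$

is commutative and has identity $e=(1;0)$. The matrix $L_a$ of $b\mapsto a\circ b$ is symmetric, and it is positive definite for $a\in\operatorname{int}\mathcal K$.

A *frame* is a pair $c_1=\frac12(1;-w)$, $c_2=\frac12(1;w)$ with $\|w\|=1$. Every $a$ equals $a_1c_1+a_2c_2$ in some frame, and $a\in\mathcal K$ exactly when its spectral values $a_1,a_2$ are nonnegative. Writing an arbitrary vector as $\eta=\eta_1c_1+\eta_2c_2+\eta^\perp$ with $\eta^\perp\perp c_1,c_2$, one has

$$
a\circ\eta=a_1\eta_1c_1+a_2\eta_2c_2+\tfrac12(a_1+a_2)\eta^\perp. \tag{3}
$$

If $n=1$, the frame is $c_1=1$ alone, and all terms involving $c_2$ or $\eta^\perp$ are omitted.

The square root acts on spectral values and is smooth on $\operatorname{int}\mathcal K$. The projection onto $\mathcal K$ is $S(a)=\sum_i[a_i]_+c_i$. It is $1$-Lipschitz, and it is $C^1$ with symmetric Jacobian near any point whose spectral values are nonzero. The complementarity set has the three descriptions

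$$
\Omega:=\{(\alpha,\beta)\in\mathcal K^2\mid\alpha\perp\beta\}=\{(\alpha,\beta)\in\mathcal K^2\mid\alpha\circ\beta=0\}=\{(\alpha,\beta)\mid\beta=S(\beta-\alpha)\}.
$$

Put $P_\varepsilon(a):=\frac12\big(a+\sqrt{a^2+4\varepsilon^2e}\big)$, so that $\varphi_\varepsilon(\alpha,\beta)=2\big(\beta-P_\varepsilon(\beta-\alpha)\big)$. If $\varphi_\varepsilon(\alpha,\beta)=0$, then in a frame of $\beta-\alpha$,

$$
\alpha=\sum_i\alpha_ic_i,\qquad\beta=\sum_i\beta_ic_i,\qquad \alpha_i,\beta_i>0,\qquad\alpha_i\beta_i=\varepsilon^2. \tag{4}
$$

In particular, $\alpha\circ\beta=\varepsilon^2e$.

Write $S_j$ and $\Omega_j$ for the objects belonging to $\mathcal K_j$. At a feasible point $\bar z$ of (1), set $\bar\alpha_j:=\Psi_j(\bar z)$, $\bar\beta_j:=\bar y_j$ and $\bar a_j:=\bar\beta_j-\bar\alpha_j$. Define

$$
I_1:=\{j\mid\bar\beta_j\in\operatorname{int}\mathcal K_j\},\qquad I_2:=\{j\mid\bar\alpha_j\in\operatorname{int}\mathcal K_j\},
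$$

and let $I_0$ contain the remaining indices. Thus $\bar\alpha_j=0$ on $I_1$ and $\bar\beta_j=0$ on $I_2$. *Strict complementarity* in [3] means that $\bar a_j\ne0$ for every $j$.

**Definition 2.1.** SOCMPCC-LICQ holds at $\bar z$ if the rows of $\mathcal J\Psi_j(\bar z)$, $j\in I_1\cup I_0$, together with the rows of $E_j$, $j\in I_2\cup I_0$, are linearly independent.

**Definition 2.2.** The point $\bar z$ is *M-stationary* if there are $\bar u,\bar v\in\mathbb R^m$ with

$$
\nabla\bar f(\bar z)+\sum_j\big(\nabla\Psi_j(\bar z)\bar u_j+E_j^T\bar v_j\big)=0, \tag{5}
$$

$$
-\bar u_j\in D^*S_j(\bar a_j)(-\bar u_j-\bar v_j),\qquad j=1,\dots,J. \tag{6}
$$

It is *C-stationary* if this holds with $\partial S_j$ in place of $D^*S_j$.

These are the definitions of [3]. That paper lists separately the blocks where $\bar a_j$ has nonzero spectral values. On those blocks both inclusions reduce to $\bar u_j=\mathcal JS_j(\bar a_j)(\bar u_j+\bar v_j)$, which means $\bar v_j=0$ on $I_1$ and $\bar u_j=0$ on $I_2$.

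The linear isomorphism $(\alpha,\beta)\mapsto(\beta-\alpha,\beta)$ maps $\Omega_j$ onto $\operatorname{gph}S_j$, and

$$
\langle u,h\rangle+\langle v,k\rangle=\langle-u,k-h\rangle+\langle u+v,k\rangle.
$$

Hence (6) is equivalent to

$$
(\bar u_j,\bar v_j)\in\mathcal N_{\Omega_j}(\bar\alpha_j,\bar\beta_j),\qquad j=1,\dots,J. \tag{7}
$$

The next lemma supplies all the normals that will be needed.

**Lemma 2.3.** *Let $(\alpha,\beta)\in\Omega$, and let $\mu,\nu\in\mathcal K$ satisfy $\mu\perp\alpha$ and $\nu\perp\beta$. For every $\eta$, the pair $(\beta\circ\eta-\mu,\ \alpha\circ\eta-\nu)$ is a regular normal to $\Omega$ at $(\alpha,\beta)$.*

*Proof.* If $(\alpha+h,\beta+k)\in\Omega$, then $\beta\circ h+\alpha\circ k=-h\circ k$. Also $\langle\mu,h\rangle=\langle\mu,\alpha+h\rangle\ge0$, and likewise $\langle\nu,k\rangle\ge0$. Therefore

$$
\langle\beta\circ\eta-\mu,h\rangle+\langle\alpha\circ\eta-\nu,k\rangle\le-\langle\eta,h\circ k\rangle=O(\|h\|\,\|k\|).\qquad\square
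$$

## 3. Convergence of the smoothing SAA method

The two standing assumptions of [3] are in force throughout this section.

**Assumption 1.** For almost every $\xi$, the maps $f(\cdot,\xi)$ and $F(\cdot,\xi)$ are $C^2$.

**Assumption 2.** Each point has a neighbourhood on which, for almost every $\xi$, the first and second derivatives of $f(\cdot,\xi)$ and $F(\cdot,\xi)$ are bounded by an integrable function $g(\xi)$.

**Lemma 3.1.** *With probability one, $f_N$, $F_N$ and their first derivatives converge locally uniformly to $\bar f$, $\Psi$ and their first derivatives, and the second derivatives of $f_N,F_N$ are locally bounded uniformly in $N$.*

*Proof.* By dominated convergence, $\bar f$ and $\Psi$ are $C^1$ and may be differentiated under the expectation. Cover $\mathbb R^{2m}$ by countably many open balls on which Assumption 2 holds. On each ball, the strong law of large numbers for $g$ bounds the first and second derivatives of $f_N,F_N$ uniformly in $N$. Thus $f_N,F_N$ and their first derivatives are equi-Lipschitz there. By the strong law they converge to the stated limits at all rational points, and hence uniformly on the ball. $\square$

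Fix a sample path with these properties. All remaining arguments are deterministic, and "almost surely" refers to this one event. The index $N$ may run through any infinite set of integers, so the results cover accumulation points. By (4), every limit of feasible points of (2) is feasible for (1).

The first result concerns global solutions.

**Theorem 3.2.** *Suppose that $\mathcal J_x\Psi$ is nonsingular at every feasible point of (1). Almost surely, every limit $\bar z$ of global solutions $z_N$ of (2) is a global solution of (1).*

*Proof.* Let $z^*=(x^*,y^*)$ be feasible for (1), and put $a:=y^*-\Psi(z^*)$. Define blockwise $\beta^N:=P_{\varepsilon_N}(a)$ and $\alpha^N:=\beta^N-a$. Then $\varphi_{\varepsilon_N}(\alpha^N_j,\beta^N_j)=0$ and $(\alpha^N,\beta^N)\to(\Psi(z^*),y^*)$. On a small fixed closed ball about $x^*$, the map

$$
T_N(x):=x-\mathcal J_x\Psi(z^*)^{-1}\big(F_N(x,\beta^N)-\alpha^N\big)
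$$

is $\frac12$-Lipschitz for large $N$, and $T_N(x^*)\to x^*$. It therefore has a fixed point $x_N'$ with $x_N'\to x^*$. The point $(x_N',\beta^N)$ is feasible for (2), so $f_N(z_N)\le f_N(x_N',\beta^N)$. In the limit, $\bar f(\bar z)\le\bar f(z^*)$. $\square$

**Remark.** In [3, Theorem 3.3] the rank condition is written only at $\bar z$, but the proof there uses it at all feasible points. The condition at $\bar z$ alone is not sufficient. Take $m=1$, $F=x^2(x-1)$ and $f=x^2+y^2$. Feasibility in (2) means $x>1$ and $y=\varepsilon_N^2/F$, so the global solutions tend to $(1,0)$, where $\mathcal J_x\Psi=1$. The solution of (1), however, is $(0,0)$.

Now consider stationary points. Write $\phi_j(z):=\varphi_{\varepsilon_N}(F_{N,j}(z),y_j)$ and $\mathcal L:=f_N+\sum_j\langle\sigma_j,\phi_j\rangle$. A feasible point $z$ of (2) and a multiplier $\sigma$ form a *KKT pair* if $\nabla\mathcal L(z)=0$. The pair satisfies the *second-order necessary condition* if, in addition,

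$$
d^T\nabla^2\mathcal L(z)d\ge0\quad\text{whenever }\mathcal J\phi_j(z)d=0\text{ for all }j.
$$

The critical cone in [3] also requires $\mathcal Jf_N(z)d\le0$, which is automatic at a KKT pair.

For feasible $z$ and any $\sigma$, put $\alpha_j:=F_{N,j}(z)$, $\beta_j:=y_j$ and

$$
\eta_j:=2L_{\alpha_j+\beta_j}^{-1}\sigma_j,\qquad u_j:=\beta_j\circ\eta_j,\qquad v_j:=\alpha_j\circ\eta_j. \tag{8}
$$

The next lemma removes the square root from both optimality conditions.

**Lemma 3.3.** *The pair $(z,\sigma)$ is a KKT pair if and only if*

$$
\nabla f_N(z)+\sum_j\big(\nabla F_{N,j}(z)u_j+E_j^Tv_j\big)=0. \tag{9}
$$

*Let $H$ be the Hessian of $f_N+\sum_j\langle u_j,F_{N,j}\rangle$ at $z$, with $u$ held fixed. A KKT pair satisfies the second-order necessary condition if and only if*

$$
d^THd+2\sum_j\big\langle\eta_j,(\mathcal JF_{N,j}(z)d)\circ(E_jd)\big\rangle\ge0 \tag{10}
$$

*for every $d$ such that*

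$$
\beta_j\circ(\mathcal JF_{N,j}(z)d)+\alpha_j\circ(E_jd)=0,\qquad j=1,\dots,J. \tag{11}
$$

*Proof.* Regard $s_j:=F_{N,j}+y_j$ and $q_j:=F_{N,j}\circ y_j-\varepsilon_N^2e$ as functions on $\mathbb R^{2m}$. Squaring the root in the definition of $\phi_j$ gives the identity

$$
4q_j=(2s_j-\phi_j)\circ\phi_j.
$$

At $z$ this yields $\mathcal Jq_j=\frac12L_{s_j}\mathcal J\phi_j$ with $L_{s_j}$ invertible. So (11) says that $\mathcal J\phi_j(z)d=0$ for all $j$. The identity also gives

$$
\langle\eta_j,q_j\rangle-\langle\sigma_j,\phi_j\rangle=\big\langle\tfrac14(2s_j-\phi_j)\circ\eta_j-\sigma_j,\ \phi_j\big\rangle.
$$

Both factors on the right vanish at $z$. The gradient of their inner product is therefore zero at $z$, and its Hessian form vanishes on $\ker\mathcal J\phi_j(z)$. Thus $\mathcal L$ may be replaced by $f_N+\sum_j\langle\eta_j,q_j\rangle$ in both conditions. The product rule gives (9) and (10). $\square$

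For a sequence of KKT pairs $(z_N,\sigma^N)$, the quantities in (8) carry a superscript $N$.

**Lemma 3.4.** *Let $(z_N,\sigma^N)$ be KKT pairs of (2) with $z_N\to\bar z$, and let SOCMPCC-LICQ hold at $\bar z$.*

(i) *The sequences $u^N,v^N$ converge, and their limits satisfy (5). For $j\notin I_0$, the sequence $\eta_j^N$ also converges.*

(ii) *If the pairs satisfy the second-order necessary condition, then there is $C>0$ such that, for $j\in I_0$ and large $N$,*

$$
\langle\eta_j^N,h\circ k\rangle\le C(\|h\|^2+\|k\|^2)\quad\text{whenever }\beta_j^N\circ h=\alpha_j^N\circ k.
$$

*Proof.* Form the matrix and the vector

$$
A_N:=\begin{pmatrix}\big(L_{\beta_j^N}\mathcal JF_{N,j}(z_N)+L_{\alpha_j^N}E_j\big)_{j\notin I_0}\\ \big(\mathcal JF_{N,j}(z_N)\big)_{j\in I_0}\\ (E_j)_{j\in I_0}\end{pmatrix},\qquad
p_N:=\begin{pmatrix}(\eta_j^N)_{j\notin I_0}\\ (u_j^N)_{j\in I_0}\\ (v_j^N)_{j\in I_0}\end{pmatrix}.
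$$

The rows of the first group tend to $L_{\bar\beta_j}\mathcal J\Psi_j(\bar z)$ for $j\in I_1$ and to $L_{\bar\alpha_j}E_j$ for $j\in I_2$. The left factors are invertible, so $\lim A_N$ has full row rank. Hence the right inverses $R_N:=A_N^T(A_NA_N^T)^{-1}$ exist for large $N$ and converge.

(i) Equation (9) reads $A_N^Tp_N=-\nabla f_N(z_N)$. Thus $p_N=-R_N^T\nabla f_N(z_N)$ converges. By (8), all $u_j^N,v_j^N$ converge, and (9) passes to the limit.

(ii) Let $b$ have entries $h$ and $-k$ in the two row blocks belonging to $j$, and zeros elsewhere. Then $d:=R_Nb$ satisfies (11), and $\|d\|^2=O(\|h\|^2+\|k\|^2)$. In the sum in (10), the $j$-th term is $-\langle\eta_j^N,h\circ k\rangle$, and the other terms with index in $I_0$ vanish. Everything else in (10) is $O(\|d\|^2)$, by (i) and Lemma 3.1. $\square$

First-order information alone gives C-stationarity. The proof uses the convolution form of the smoothing function, which goes back to Chen and Mangasarian [2]; see also [4, 10].

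**Theorem 3.5.** *Almost surely, the following holds. If $(z_N,\sigma^N)$ are KKT pairs of (2), $z_N\to\bar z$, and either $\{\sigma^N\}$ is bounded or SOCMPCC-LICQ holds at $\bar z$, then $\bar z$ is C-stationary for (1).*

*Proof.* Since $2\sigma^N=u^N+v^N$, Lemma 3.4(i) shows that $\{\sigma^N\}$ is bounded in both cases. The probability density $\rho(t):=2(t^2+4)^{-3/2}$ satisfies

$$
\tfrac12\big(\lambda+\sqrt{\lambda^2+4\varepsilon^2}\big)=\int_{\mathbb R}[\lambda-\varepsilon t]_+\,\rho(t)\,dt.
$$

Hence $P_\varepsilon(a)=\int S(a-\varepsilon te)\rho(t)\,dt$. The Lipschitz map $S$ is differentiable at $a-\varepsilon te$ for all but at most two values of $t$. With $a_j^N:=\beta_j^N-\alpha_j^N$, this gives

$$
V_j^N:=\mathcal JP_{\varepsilon_N}(a_j^N)=\int_{\mathbb R}\mathcal JS_j(a_j^N-\varepsilon_Nte)\,\rho(t)\,dt.
$$

For almost every $t$, the distance from $\mathcal JS_j(a_j^N-\varepsilon_Nte)$ to the compact convex set $\partial S_j(\bar a_j)$ tends to zero. By convexity and dominated convergence, so does the distance from $V_j^N$.

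Along a subsequence, then, $\sigma^N\to\bar\sigma$ and $V_j^N\to V_j\in\partial S_j(\bar a_j)$, with $V_j$ symmetric. Since $\phi_j=2(y_j-P_{\varepsilon_N}(y_j-F_{N,j}))$, the KKT equation tends to (5) with $\bar u_j=2V_j\bar\sigma_j$ and $\bar v_j=2\bar\sigma_j-\bar u_j$. Thus $-\bar u_j=V_j(-\bar u_j-\bar v_j)$. $\square$

The following lemma, which concerns a single cone, is the core of the proof of M-stationarity.

**Lemma 3.6.** *Let $\varphi_{\varepsilon_N}(\alpha^N,\beta^N)=0$, $u^N=\beta^N\circ\eta^N$ and $v^N=\alpha^N\circ\eta^N$. Suppose that $(\alpha^N,\beta^N,u^N,v^N)\to(\bar\alpha,\bar\beta,\bar u,\bar v)$ and that, for a constant $C>0$,*

$$
\langle\eta^N,h\circ k\rangle\le C(\|h\|^2+\|k\|^2)\quad\text{whenever }\beta^N\circ h=\alpha^N\circ k. \tag{12}
$$

*Then $(\bar u,\bar v)\in\mathcal N_\Omega(\bar\alpha,\bar\beta)$.*

*Proof.* Drop the index $N$ and use the frame in (4), which may vary with $N$. Put $s_i:=\alpha_i+\beta_i$. After passing to a subsequence, each ratio $s_i/\varepsilon$ either is bounded or tends to infinity. Let $B$ be the set of $i$ for which it is bounded.

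**Case 1: $B\ne\{1,2\}$.** Define

$$
\alpha':=\sum_{i\notin B}[\alpha_i-\beta_i]_+c_i,\qquad\beta':=\sum_{i\notin B}[\beta_i-\alpha_i]_+c_i,\qquad\eta':=\eta-\sum_{i\in B}\eta_ic_i.
$$

Then $(\alpha',\beta')\in\Omega$. Since $\min\{\alpha_i,\beta_i\}\le\varepsilon$, both $\alpha-\alpha'$ and $\beta-\beta'$ are $O(\varepsilon)$.

By (3), the bounded vector $u+v$ is the orthogonal sum

$$
s_1\eta_1c_1+s_2\eta_2c_2+\tfrac12(s_1+s_2)\eta^\perp.
$$

Hence $\varepsilon\eta_i\to0$ for $i\notin B$. Because $B\ne\{1,2\}$, also $\varepsilon\eta^\perp\to0$. Thus $\varepsilon\eta'\to0$.

For $i\in B$, apply (12) to $h=\alpha_ic_i$ and $k=\beta_ic_i$, which satisfy $\beta\circ h=\alpha\circ k=h\circ k=\varepsilon^2c_i$. This gives $\eta_i\le Cs_i^2/\varepsilon^2=O(1)$, so $s_i[\eta_i]_+\to0$.

Insert these estimates into $u=\beta\circ\eta'+\sum_{i\in B}\beta_i\eta_ic_i$ and into the corresponding formula for $v$. The result is

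$$
u=\beta'\circ\eta'-\sum_{i\in B}\beta_i[-\eta_i]_+c_i+o(1),\qquad
v=\alpha'\circ\eta'-\sum_{i\in B}\alpha_i[-\eta_i]_+c_i+o(1).
$$

Both sums lie in $\mathcal K$ and are orthogonal to $\alpha'$ and $\beta'$. By Lemma 2.3, $(u,v)$ is within $o(1)$ of a regular normal at $(\alpha',\beta')$. Since $(\alpha',\beta')\to(\bar\alpha,\bar\beta)$, the claim follows.

**Case 2: $B=\{1,2\}$.** Now $\bar\alpha=\bar\beta=0$, so by Lemma 2.3 it suffices to show that $\bar u,\bar v\in-\mathcal K$. By (4), all $\alpha_i,\beta_i$ lie between $\delta\varepsilon$ and $\varepsilon/\delta$ for some fixed $\delta>0$.

Write $\tilde a:=(t;-w)$ for $a=(t;w)$. Fix $h=(1;w)$ with $\|w\|=1$, and take the bounded vector

$$
k:=\varepsilon^{-2}\big(2\langle\beta,h\rangle\beta-\beta_1\beta_2\tilde h\big).
$$

(This is the quadratic representation of $\beta/\varepsilon$ applied to $h$; see [1].) From $\alpha\circ\beta=\varepsilon^2e$, $\beta_1\beta_2\alpha=\varepsilon^2\tilde\beta$ and $h\circ\tilde h=0$, one gets

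$$
\alpha\circ k=2\langle\beta,h\rangle e-\tilde\beta\circ\tilde h=\beta\circ h,\qquad
h\circ k=2\varepsilon^{-2}\langle\beta,h\rangle\,\beta\circ h.
$$

So (12) gives $\langle\beta,h\rangle\langle u,h\rangle\le O(\varepsilon^2)$. As $\langle\beta,h\rangle\ge\delta\varepsilon$, it follows that $\langle\bar u,h\rangle\le0$. This holds for every unit vector $w$, so $\bar u\in-\mathcal K$. Exchanging $\alpha$ and $\beta$ gives $\bar v\in-\mathcal K$. $\square$

**Theorem 3.7.** *Under Assumptions 1 and 2, the following holds almost surely. Let $(z_N,\sigma^N)$ be KKT pairs of (2) that satisfy the second-order necessary condition, and let $z_N\to\bar z$. If SOCMPCC-LICQ holds at $\bar z$, then $\bar z$ is M-stationary for (1).*

*Proof.* Lemma 3.4(i) provides limits $\bar u,\bar v$ satisfying (5). For $j\notin I_0$, they have the form $(\bar u_j,\bar v_j)=(\bar\beta_j\circ\bar\eta_j,\ \bar\alpha_j\circ\bar\eta_j)$ with $\bar\eta_j=\lim\eta_j^N$, so Lemma 2.3 gives (7). For $j\in I_0$, Lemmas 3.4(ii) and 3.6 give (7). $\square$

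Strict complementarity rules out Case 2 of Lemma 3.6. For the theorem as stated in [3], Case 1 is therefore enough.

## 4. Illustration

The following example shows that Case 2 occurs and that the second-order condition cannot be omitted. Take a single cone $\mathcal K$ of dimension $m\ge2$ and an integrable random vector $\xi\in\mathbb R^m$ with mean zero. Let

$$
F(z,\xi)=x+\xi,\qquad f(z,\xi)=\gamma\langle e,x+y\rangle,\qquad\gamma=\pm1.
$$

The points

$$
x_N=\varepsilon_Ne-\frac1N\sum_{r=1}^N\xi^r,\qquad y_N=\varepsilon_Ne
$$

are feasible for (2) and tend almost surely to $\bar z=0$. At $\bar z$, SOCMPCC-LICQ holds and strict complementarity fails. By Lemma 3.3 they are KKT points, with $\eta^N=-\gamma e/\varepsilon_N$ and $u^N=v^N=-\gamma e$. The directions in (11) are $d=(h,-h)$, and the left side of (10) equals $2\gamma\|h\|^2/\varepsilon_N$.

For $\gamma=1$ the second-order condition holds. Theorem 3.7 applies, whereas [3, Theorem 3.6] does not.

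For $\gamma=-1$ the second-order condition fails. The limit is C-stationary by Theorem 3.5, but it is not M-stationary. Indeed, (5) forces $\bar u=\bar v=e$. Since $\Omega$ is invariant under separate positive scalings of $\alpha$ and $\beta$, a regular normal $(u,v)$ at $(\alpha,\beta)$ satisfies $u\perp\alpha$ and $v\perp\beta$. If $u,v\in\operatorname{int}\mathcal K$, this forces $\alpha=\beta=0$. The ray through $(e,0)\in\Omega$ then gives $\langle u,e\rangle\le0$, a contradiction. Hence $(e,e)\notin\mathcal N_\Omega(0,0)$.

## 5. Conclusion

Under Assumptions 1 and 2 and SOCMPCC-LICQ at the limit, limits of KKT points of the smoothed SAA problems that satisfy the second-order necessary condition are almost surely M-stationary. The proof has three steps. One identity makes the constraint bilinear, one right inverse isolates a single cone, and a truncation of small spectral values produces the required normals. One additional test direction handles the vertex of the cone and removes the need for strict complementarity.
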